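Claude

*Autonomous unpublished manuscript*

*Article*

# A Short Proof of the Convergence Rates for a Balanced Functional Linear Mixed Model

**Abstract:** Ran and Yang (2022) fit $N$ curves, observed at $T$ common locations, by a functional linear mixed model with $q$ basis functions for the mean and the first $p$ of them for the random effects. Their main results bound the squared errors of the two coefficient vectors by $O_P(q/(NT)+q^{-2s})$ and $O_P(p/T+p^{-2s})$, where $s$ measures smoothness. We derive both bounds from one comparison with ordinary least squares, using only second moments and no consistency of the variance components. We keep their bounded penalty, their lower bound on the working covariance (for the first rate), and their random coefficients with variances of order $1/T$. As their proof does, we impose the basis conditions on the sampling grid. The working covariance may depend on the data. It may be bounded in probability, as their proof implicitly requires, or it may be any solution of their fixed-point equations.

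**Keywords:** functional data analysis; functional linear mixed model; generalized least squares; convergence rate

**MSC:** 62G20; 62J10; 62R10

## 1. Introduction

Functional data are noisy records of random curves. They are called balanced when all curves are recorded at the same locations. Two basic tasks are to estimate the mean curve and to predict each individual trajectory. Functional principal components analysis approaches them by smoothing the mean and the covariance surface [1,2]. The Functional Linear Mixed Model (FLMM) expands the curves in a known basis with random coefficients [3–5].

For $N$ curves of Sobolev smoothness $s$ and $T$ common locations, Cai and Yuan [6] showed that the minimax rate for the mean is $N^{-1}+T^{-2s}$ and that smoothing splines attain it. Xiao [7] and Kalogridis [8] obtained rates for penalized splines. The fitting criteria in these three papers contain no estimated covariance matrix. Ran and Yang [9], cited below as RY, considered an FLMM estimator that does contain one. It combines penalized generalized least squares, Best Linear Unbiased Prediction (BLUP), and fixed-point equations for the variance components based on the Laplace Approximation Marginal Likelihood (LAML) [10]. Their main results, Theorems 1 and 2, give rates for the coefficients of the mean and of the trajectories. We know of no other proof for this estimator.

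RY split two score equations into eleven terms and bound them separately, with the help of the inequalities of Weyl and Ostrowski. For the trajectories they also invoke consistency of the variance components, in their (A22). This takes two more theorems, nine more terms and a sub-Gaussian covariance bound. Those two theorems in turn use the trajectory rate, in their (A33) and (A40). In addition, their variance calculation (A10) treats the estimated covariance as nonrandom.

In this paper, we replace that argument by two deterministic inequalities. The working covariance commutes with the projection onto the mean basis. Hence the estimated mean differs from Ordinary Least Squares (OLS) only through the penalty, and comparing two values of the criterion bounds the difference. The BLUP is a contraction of a projected residual. For a bounded working covariance, these two facts and the second moments of OLS give both theorems. Taking norms in the LAML equations extends the proof to all their solutions.

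The ingredients are classical. The equality of generalized and ordinary least squares under such a covariance structure is due to Rao [11], Zyskind [12] and Kruskal [13]. Conditions for exact equality of ridge estimators appear in [14,15]. Comparing a criterion at its minimizer and at a competitor is the usual "basic inequality" [16], and the shrinkage form of the BLUP is standard [17]. Our contribution is to reduce the theorems of RY to these facts and to bound the LAML solutions directly.

Section 2 fixes the model. Section 3 gives the estimator, the assumptions and the theorems, and Section 4 discusses their scope. Appendix A contains the complete proofs. Appendix B contains comments on the assumptions, which the proofs do not use.

## 2. Preliminary

### 2.1. Settings

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\preceq$ for the positive semidefinite order. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Limits are taken as $N,T\to\infty$ at arbitrary relative speeds. The integers $1\le p\le q\le T$ and the law of the curves may vary with $(N,T)$. The constants $s>1$, $\sigma^2>0$ and $c_0$ do not.

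### 2.2. Functional Data Model

Let $X_1,\dots,X_N$ be independent copies of a second-order process on $[0,1]$ with mean function $\mu$. At fixed locations $t_1,\dots,t_T$ we observe

$$Y_{ij}=X_i(t_j)+\varepsilon_{ij}.\tag{1}$$

The corresponding vectors in $\mathbb R^T$ are $\boldsymbol Y_i,\boldsymbol X_i,\boldsymbol\varepsilon_i$ and $\boldsymbol\mu$. A bar denotes the average over $i$, and $\boldsymbol\Sigma_y=\operatorname{cov}(\boldsymbol Y_i)$.

Given basis functions $\Psi_1,\Psi_2,\dots$, let $\boldsymbol\Psi_m=(\Psi_k(t_j))$ be the $T\times m$ matrix of the first $m$ of them. The coefficients of $\mu$ are $\beta_k$ and those of $X_i-\mu$ are $c_{ik}$. The targets are $\boldsymbol\beta=(\beta_1,\dots,\beta_q)^\top$ and $\boldsymbol c_i=(c_{i1},\dots,c_{ip})^\top$.

## 3. Estimation for Large Balanced Longitudinal Data

### 3.1. Estimating Procedure

Let $\hat\sigma^2>0$, $\hat{\boldsymbol\Gamma}\succeq0$ and the penalty matrix $\gamma\mathbf Q\succeq0$ be functions of the data. Define

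$$\hat{\boldsymbol\Sigma}_y=\hat\sigma^2\mathbf I+\boldsymbol\Psi_p\hat{\boldsymbol\Gamma}\boldsymbol\Psi_p^\top,\tag{2}$$

$$\hat{\boldsymbol\beta}=\arg\min_{\boldsymbol b}\Big\{\sum_{i=1}^N(\boldsymbol Y_i-\boldsymbol\Psi_q\boldsymbol b)^\top\hat{\boldsymbol\Sigma}_y^{-1}(\boldsymbol Y_i-\boldsymbol\Psi_q\boldsymbol b)+\gamma\boldsymbol b^\top\mathbf Q\boldsymbol b\Big\},\tag{3}$$

$$\hat{\boldsymbol\mu}=\boldsymbol\Psi_q\hat{\boldsymbol\beta},\qquad \hat{\boldsymbol c}_i=\hat{\boldsymbol\Gamma}\boldsymbol\Psi_p^\top\hat{\boldsymbol\Sigma}_y^{-1}(\boldsymbol Y_i-\hat{\boldsymbol\mu}).\tag{4}$$

With $\boldsymbol\Delta=\hat{\boldsymbol\Gamma}-\hat{\boldsymbol\Gamma}\boldsymbol\Psi_p^\top\hat{\boldsymbol\Sigma}_y^{-1}\boldsymbol\Psi_p\hat{\boldsymbol\Gamma}$, the LAML equations are

$$NT\hat\sigma^2=\sum_{i=1}^N\|\boldsymbol Y_i-\hat{\boldsymbol\mu}-\boldsymbol\Psi_p\hat{\boldsymbol c}_i\|^2+\operatorname{tr}(\boldsymbol\Psi_p\boldsymbol\Delta\boldsymbol\Psi_p^\top),\qquad N\hat{\boldsymbol\Gamma}=\sum_{i=1}^N\hat{\boldsymbol c}_i\hat{\boldsymbol c}_i^\top+\boldsymbol\Delta.\tag{5}$$

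For invertible $\hat{\boldsymbol\Gamma}$, the Woodbury identity gives $\boldsymbol\Delta=(\boldsymbol\Psi_p^\top\boldsymbol\Psi_p/\hat\sigma^2+\hat{\boldsymbol\Gamma}^{-1})^{-1}$ and $\hat{\boldsymbol c}_i=\hat\sigma^{-2}\boldsymbol\Delta\boldsymbol\Psi_p^\top(\boldsymbol Y_i-\hat{\boldsymbol\mu})$. Thus (3) and (4) are the estimators (14) and (19) of RY, and (5) describes the fixed points of their iterations (24) and (26). Our form also permits a singular $\hat{\boldsymbol\Gamma}$.

### 3.2. Regularity Assumptions

**Assumption 1** (Errors). *The $\varepsilon_{ij}$ are independent and identically distributed with mean $0$ and variance $\sigma^2$, and are independent of the curves.*

**Assumption 2** (Basis). *The eigenvalues of $\boldsymbol\Psi_q^\top\boldsymbol\Psi_q/T$ lie in $[c_0^{-1},c_0]$.*

**Assumption 3** (Approximation). *We have $\|\boldsymbol\beta\|^2\le c_0$ and, for $m=p,q$,*

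$$\frac1T\|\boldsymbol\mu-\boldsymbol\Psi_q\boldsymbol\beta\|^2\le c_0q^{-2s},\qquad \frac1T\mathrm E\|\boldsymbol X_i-\boldsymbol\mu-\boldsymbol\Psi_m(c_{i1},\dots,c_{im})^\top\|^2\le c_0m^{-2s}.$$

**Assumption 4** (Random coefficients). $\mathrm E\|\boldsymbol c_i\|^2\le c_0p/T$.

**Assumption 5** (Penalty and working covariance). *We have $\|\gamma\mathbf Q\|=O_P(1)$, and one of the following holds:*

- **(B)** $\|\hat{\boldsymbol\Sigma}_y\|=O_P(1)$;
- **(L)** *the estimates solve (5).*

Assumptions 1 and 4 are weaker than Assumptions 1 and 6 of RY, which require sub-Gaussian variables and a well-conditioned $T\operatorname{cov}(\boldsymbol c_i)$. Two points that are implicit in RY have been made explicit.

First, RY state their basis and approximation conditions as integrals, for a general truncation level. They interpret quasi-uniformity of the locations as allowing integrals to be replaced by grid averages, and do so in their Lemma A4, (A12) and (A19). Assumptions 2 and 3 are the grid versions.

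Second, their Theorem 1 bounds $\hat{\boldsymbol\Sigma}_y$ only from below, but its proof also uses the upper bound (B), through their Lemma A4. Case (L) covers the output of their algorithm without assuming such a bound.

Appendix B.1 shows that their Theorem 1 is false if either point is ignored. Appendix B.2 derives the grid conditions from the integral ones for the cosine basis.

### 3.3. Large Sample Property

**Theorem 1.** *Under Assumptions 1–5, if $\kappa:=\lambda_{\max}(\hat{\boldsymbol\Sigma}_y^{-1}\boldsymbol\Sigma_y)=O_P(1)$, then*

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2=O_P\Big(\frac q{NT}+\frac1{q^{2s}}\Big).$$

*The condition on $\kappa$ is unnecessary when $Tp^{-2s}\lesssim q$. In particular, Assumptions 1–5 and $q\asymp T$ give the rate $O_P(N^{-1}+T^{-2s})$.*

**Theorem 2.** *Under Assumptions 1–5, for each $i$,*

$$\|\hat{\boldsymbol c}_i-\boldsymbol c_i\|^2=O_P\Big(\frac pT+\frac1{p^{2s}}\Big).$$

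*For $p\asymp T^{1/(2s+1)}$ the rate is $O_P(T^{-2s/(2s+1)})$.*

These are the conclusions of Theorems 1 and 2 of RY, for all $1\le p\le q\le T$. They transfer to the fitted curves $\hat\mu=\sum_{k\le q}\hat\beta_k\Psi_k$ and $\hat X_i=\hat\mu+\sum_{k\le p}\hat c_{ik}\Psi_k$.

**Corollary 1.** *Let Assumptions 1–5 hold, and let Assumptions 2 and 3 also hold with integrals in place of grid averages, as in RY. If $p\asymp T^{1/(2s+1)}$, then*

$$\int_0^1(\hat\mu-\mu)^2=O_P\Big(\frac q{NT}+\frac1{q^{2s}}\Big),\qquad\int_0^1(\hat X_i-X_i)^2=O_P\Big(\frac q{NT}+T^{-\frac{2s}{2s+1}}\Big).$$

*If also $q\asymp\min(T,Np)$, these rates are $O_P(N^{-1}+T^{-2s})$ and $O_P(T^{-2s/(2s+1)})$.*

The term $q/(NT)$ in the second bound is absent from display (35) of RY, but it cannot be omitted (Appendix B.1). The choice $q\asymp\min(T,Np)$ gives both of their announced rates at once, whatever the relative sizes of $N$ and $T$.

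## 4. Discussion

The proofs use only the form and the size of the working covariance, so they need no limit for $\hat\sigma^2$ or $\hat{\boldsymbol\Gamma}$. Theorems 3 and 4 of RY, which concern those estimates, are neither used nor reproved. We do not study whether the LAML iteration converges, or whether a particular rule for choosing $\gamma$ satisfies Assumption 5.

Assumption 4, inherited from RY, is strong. Under it even the zero predictor attains the rate in Theorem 2. The work in that theorem therefore lies in showing that the error of $\hat{\boldsymbol\beta}$, which may be much larger, does not pass into the BLUP. Our results are upper bounds. The mean rate agrees with the minimax rate in [6], but we claim no lower bound over the smaller class defined by Assumption 4.

## Appendix A. Proofs of Theorems

### Appendix A.1. Lemmas

For $m=p,q$, let $\mathbf P_m$ be the orthogonal projection onto the column space of $\boldsymbol\Psi_m$, so that $\mathbf P_p\mathbf P_q=\mathbf P_p$. Let $\mathbf A=(\boldsymbol\Psi_q^\top\boldsymbol\Psi_q)^{-1}\boldsymbol\Psi_q^\top$. Assumption 2 gives $\|\boldsymbol\Psi_m\boldsymbol b\|^2\asymp T\|\boldsymbol b\|^2$ and $\|\mathbf A\|^2\le c_0/T$. The OLS estimate, its residuals, and the difference between the two fitted means are

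$$\tilde{\boldsymbol\beta}=\mathbf A\bar{\boldsymbol Y},\qquad\boldsymbol u_i=\boldsymbol Y_i-\mathbf P_q\bar{\boldsymbol Y},\qquad\boldsymbol d=\boldsymbol\Psi_q(\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta}).$$

Thus $\boldsymbol Y_i-\hat{\boldsymbol\mu}=\boldsymbol u_i-\boldsymbol d$.

We first record the second moments of OLS. Put $\boldsymbol Z_i=\boldsymbol Y_i-\boldsymbol\mu$ and $v_m=\mathrm E\|\mathbf P_m\boldsymbol Z_1\|^2$. Assumptions 2–4 give $\mathrm E\|\boldsymbol X_1-\boldsymbol\mu\|^2\lesssim p+Tp^{-2s}$, and the noise contributes $m\sigma^2$ to $v_m$. Hence

$$\sigma^2\le v_p\le v_q\le\mathrm E\|\boldsymbol Z_1\|^2\lesssim T,\qquad v_m\lesssim m+Tp^{-2s}.\tag{A1}$$

With $\boldsymbol\rho=\boldsymbol\mu-\boldsymbol\Psi_q\boldsymbol\beta$, we have $\tilde{\boldsymbol\beta}-\boldsymbol\beta=\mathbf A(\mathbf P_q\bar{\boldsymbol Z}+\boldsymbol\rho)$ and $\boldsymbol u_i=\boldsymbol Z_i-\mathbf P_q\bar{\boldsymbol Z}+(\mathbf I-\mathbf P_q)\boldsymbol\rho$. In particular $\mathbf P_p\boldsymbol u_i=\mathbf P_p(\boldsymbol Z_i-\bar{\boldsymbol Z})$. The $\boldsymbol Z_i$ are independent and centered, so

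$$\mathrm E\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\lesssim\frac{v_q}{NT}+q^{-2s},\qquad\mathrm E\|\boldsymbol u_i\|^2\lesssim T,\qquad\mathrm E\|\mathbf P_p\boldsymbol u_i\|^2\le v_p.\tag{A2}$$

Markov's inequality turns these into $O_P$ bounds. In particular $\|\tilde{\boldsymbol\beta}\|=O_P(1)$.

**Lemma A1.** *For every data set, every $\hat\sigma^2>0$ and every $\hat{\boldsymbol\Gamma}\succeq0$,*

$$N\|\boldsymbol d\|^2\le\|\hat{\boldsymbol\Sigma}_y\|\,\gamma\tilde{\boldsymbol\beta}^\top\mathbf Q\tilde{\boldsymbol\beta},\qquad\|\boldsymbol\Psi_p\hat{\boldsymbol c}_i\|\le\|\mathbf P_p\boldsymbol u_i\|+\|\boldsymbol d\|.$$

**Proof of Lemma A1.** Let $\mathbf K=\boldsymbol\Psi_p\hat{\boldsymbol\Gamma}\boldsymbol\Psi_p^\top$. Since $\mathbf P_q\mathbf K=\mathbf K=\mathbf K\mathbf P_q$, the matrix $\hat{\boldsymbol\Sigma}_y^{-1}$ commutes with $\mathbf P_q$. As $\sum_i\boldsymbol u_i=N(\mathbf I-\mathbf P_q)\bar{\boldsymbol Y}$, it follows that $\boldsymbol\Psi_q^\top\hat{\boldsymbol\Sigma}_y^{-1}\sum_i\boldsymbol u_i=\boldsymbol0$. Up to a term free of $\boldsymbol b$, the criterion in (3) is therefore

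$$N(\boldsymbol b-\tilde{\boldsymbol\beta})^\top\boldsymbol\Psi_q^\top\hat{\boldsymbol\Sigma}_y^{-1}\boldsymbol\Psi_q(\boldsymbol b-\tilde{\boldsymbol\beta})+\gamma\boldsymbol b^\top\mathbf Q\boldsymbol b.$$

Its value at $\hat{\boldsymbol\beta}$ is at least $N\|\boldsymbol d\|^2/\|\hat{\boldsymbol\Sigma}_y\|$ and at most its value at $\tilde{\boldsymbol\beta}$. This proves the first inequality.

By (4), $\boldsymbol\Psi_p\hat{\boldsymbol c}_i=\mathbf H(\boldsymbol u_i-\boldsymbol d)$ with $\mathbf H=\mathbf K(\hat\sigma^2\mathbf I+\mathbf K)^{-1}$. This matrix is symmetric, with $0\preceq\mathbf H\preceq\mathbf I$ and $\mathbf H=\mathbf H\mathbf P_p$. The second inequality follows. □

**Lemma A2.** *Under Assumptions 1–5, $\|\boldsymbol d\|^2=O_P(v_p/N)$ and $\hat\sigma^2=O_P(1)$.*

**Proof of Lemma A2.** Since $\gamma\tilde{\boldsymbol\beta}^\top\mathbf Q\tilde{\boldsymbol\beta}=O_P(1)$, Lemma A1 gives

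$$\|\boldsymbol d\|^2\le O_P(N^{-1})\,\|\hat{\boldsymbol\Sigma}_y\|.\tag{A3}$$

This settles case (B), because $v_p\ge\sigma^2$ and $\hat\sigma^2\le\|\hat{\boldsymbol\Sigma}_y\|$.

In case (L), note that $\boldsymbol\Psi_p\boldsymbol\Delta\boldsymbol\Psi_p^\top=\hat\sigma^2\mathbf H\preceq\hat\sigma^2\mathbf I$ and that the residual in (5) is $(\mathbf I-\mathbf H)(\boldsymbol u_i-\boldsymbol d)$. Multiply the second equation of (5) by $\boldsymbol\Psi_p$ on the left and $\boldsymbol\Psi_p^\top$ on the right. The two equations then yield

$$(N-1)T\hat\sigma^2\le\sum_i\|\boldsymbol u_i-\boldsymbol d\|^2,\qquad N\|\mathbf K\|\le\sum_i\|\boldsymbol\Psi_p\hat{\boldsymbol c}_i\|^2+\hat\sigma^2.$$

For $N\ge2$, (A2) and Lemma A1 now give

$$\hat\sigma^2\le O_P(1)+\frac4T\|\boldsymbol d\|^2,\qquad\|\hat{\boldsymbol\Sigma}_y\|=\hat\sigma^2+\|\mathbf K\|\le O_P(v_p)+10\|\boldsymbol d\|^2.\tag{A4}$$

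Substituting the second bound in (A3) gives $\|\boldsymbol d\|^2\le O_P(v_p/N)+O_P(N^{-1})\|\boldsymbol d\|^2$. As $N\to\infty$, the last term can be absorbed on the left with probability tending to one. Finally, $v_p\lesssim T$ and the first bound in (A4) give $\hat\sigma^2=O_P(1)$. □

### Appendix A.2. Proofs

**Proof of Theorem 1.** We have $\|\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta}\|^2\lesssim\|\boldsymbol d\|^2/T$ and $v_p\le v_q$. Thus Lemma A2 and (A2) give

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2=O_P\Big(\frac{v_q}{NT}+q^{-2s}\Big).$$

It remains to show that $v_q\lesssim q+Tq^{-2s}$. If $Tp^{-2s}\lesssim q$, this follows from (A1). Otherwise we use $\boldsymbol\Sigma_y\preceq\kappa\hat{\boldsymbol\Sigma}_y$, and an $O_P$ bound suffices because $v_q$ is nonrandom. In case (B), $v_q\le q\kappa\|\hat{\boldsymbol\Sigma}_y\|=O_P(q)$.

In case (L), let $\boldsymbol a_k^\top$ be the rows of $\mathbf A$, so that $v_q\lesssim T\sum_{k\le q}\mathrm E(\boldsymbol a_k^\top\boldsymbol Z_1)^2$. Since $\mathbf A\boldsymbol\Psi_q=\mathbf I$, Assumptions 1–3 give

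$$\mathrm E\|\mathbf A\boldsymbol Z_1-(c_{11},\dots,c_{1q})^\top\|^2\lesssim q/T+q^{-2s}.$$

By Assumption 4, the terms with $k\le p$ therefore sum to $O(q/T+q^{-2s})$. For $k>p$ we have $\boldsymbol a_k^\top\boldsymbol\Psi_p=\boldsymbol0$, so

$$\mathrm E(\boldsymbol a_k^\top\boldsymbol Z_1)^2\le\kappa\,\boldsymbol a_k^\top\hat{\boldsymbol\Sigma}_y\boldsymbol a_k=\kappa\hat\sigma^2\|\boldsymbol a_k\|^2\le c_0\kappa\hat\sigma^2/T.$$

By Lemma A2 these terms sum to $O_P(q/T)$. □

**Proof of Theorem 2.** By (A2) and the two lemmas,

$$T\|\hat{\boldsymbol c}_i\|^2\lesssim\|\mathbf P_p\boldsymbol u_i\|^2+\|\boldsymbol d\|^2=O_P(v_p).$$

Now $v_p\lesssim p+Tp^{-2s}$ by (A1), and $\|\boldsymbol c_i\|^2=O_P(p/T)$ by Assumption 4. The triangle inequality completes the proof. □

**Proof of Corollary 1.** Here $Tp^{-2s}\asymp p\le q$, so Theorem 1 needs no condition on $\kappa$. The integral assumptions give

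$$\int(\hat\mu-\mu)^2\lesssim\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2+q^{-2s},\qquad\int(\hat X_i-X_i)^2\lesssim\int(\hat\mu-\mu)^2+\|\hat{\boldsymbol c}_i-\boldsymbol c_i\|^2+O_P(p^{-2s}).$$

Apply the theorems and $q\ge p$. If $q\asymp\min(T,Np)$, then $q/(NT)\lesssim\min(N^{-1},p/T)$ and $q^{-2s}\lesssim T^{-2s}+N^{-1}$. □

## Appendix B. Comments on the Assumptions

We call $\Psi_k(t)=\sqrt2\cos(k\pi t)$ with $t_j=(j-\frac12)/T$ and $q<T$ the *cosine design*. The sum $\sum_j\cos(n\pi t_j)$ vanishes unless $2T$ divides the integer $n$. Hence $\boldsymbol\Psi_q^\top\boldsymbol\Psi_q=T\mathbf I$ in this design.

### Appendix B.1. Three Examples

Take Gaussian errors, $p=\lfloor T^{1/(2s+1)}\rfloor$, $q=T-1$ and $X_i=\Psi_1+\sum_{k\le p}c_{ik}\Psi_k$, with independent $c_{ik}\sim\mathcal N(0,1/T)$. For both bases below, this model satisfies Assumptions 1–6 of RY as printed.

1. *A grid condition is needed.* Let $\Psi_k(t)=\sqrt2\sin(2\pi kt)$, $t_j=j/T$, $\gamma\mathbf Q=\mathbf I$ and $\hat{\boldsymbol\Sigma}_y=\boldsymbol\Sigma_y$. On the grid $\Psi_{T-1}=-\Psi_1$, so the normal equations give $\hat\beta_{T-1}=-\hat\beta_1$. Hence $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge(\hat\beta_1-1)^2+\hat\beta_1^2\ge1/2$.

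2. *The condition on $\kappa$ cannot replace (B) or (L).* In the cosine design, let $\gamma\mathbf Q=\mathbf I$, $\hat\sigma^2=N^2T$ and $\hat{\boldsymbol\Gamma}=\mathbf I/T$. Then $\kappa\le1$ eventually, but $\|\hat{\boldsymbol\beta}\|\le\|\tilde{\boldsymbol\beta}\|/N=o_P(1)$ while $\|\boldsymbol\beta\|=1$.

3. *The term $q/(NT)$ in Corollary 1 is needed.* In the cosine design with $\gamma=0$, Lemma A1 gives $\hat{\boldsymbol\beta}=\tilde{\boldsymbol\beta}$. Thus $\int(\hat X_i-X_i)^2\ge\sum_{p<k\le q}\tilde\beta_k^2$, and this sum has the law of $\sigma^2\chi^2_{q-p}/(NT)$.

### Appendix B.2. From Integrals to the Grid

In the cosine design, Assumption 2 holds and the integral approximation bounds of RY imply Assumption 3. Indeed, let $f=\sum_k\theta_k\Psi_k$ be continuous, with $\sum_{k>m}\theta_k^2\le c_0m^{-2s}$ for all $m$. Since $s>1$, the series converges uniformly. Within each block $lT<k\le(l+1)T$, the sampled functions $\Psi_k$ are orthogonal and have squared norm at most $2T$. For $m<T$, summing over the blocks bounds the Euclidean norm of the sampled tail $\sum_{k>m}\theta_k\Psi_k$ by

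$$\sqrt{2c_0T}\Big(m^{-s}+\sum_{l\ge1}(lT)^{-s}\Big)\lesssim\sqrt T\,m^{-s}.$$

Apply this to $\mu$. The same computation in mean square, with Minkowski's inequality, applies to $X_i-\mu$.

### Appendix B.3. Other Working Covariances

Theorem 1 of RY can also be read as allowing a nonrandom $\hat{\boldsymbol\Sigma}_y$ that is not of the form (2). Under Assumptions 1–5 in case (B), with $\kappa=O_P(1)$, the basic inequality covers this reading too.

Put $\mathbf W=\hat{\boldsymbol\Sigma}_y^{-1}$. Suppose that the columns of $\mathbf W\boldsymbol\Psi_q$ lie in a nonrandom space of dimension at most $2q$, with projection $\mathbf P$. This holds for every nonrandom $\mathbf W$. It also holds for (2) with non-nested bases, by taking their joint span. Let $\boldsymbol h=\boldsymbol\Psi_q(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ and $\boldsymbol z=\bar{\boldsymbol Y}-\boldsymbol\Psi_q\boldsymbol\beta$. Comparing (3) at $\hat{\boldsymbol\beta}$ and $\boldsymbol\beta$ gives

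$$\|\boldsymbol h\|^2/\|\hat{\boldsymbol\Sigma}_y\|\le\boldsymbol h^\top\mathbf W\boldsymbol h\le2\|\mathbf W\|\,\|\mathbf P\boldsymbol z\|\,\|\boldsymbol h\|+\gamma\boldsymbol\beta^\top\mathbf Q\boldsymbol\beta/N.$$

From $\sigma^2\mathbf I\preceq\boldsymbol\Sigma_y\preceq\kappa\hat{\boldsymbol\Sigma}_y$ we get $\|\mathbf W\|=O_P(1)$ and $\|\boldsymbol\Sigma_y\|=O(1)$. Hence $\mathrm E\|\mathbf P\boldsymbol z\|^2\lesssim q/N+Tq^{-2s}$, and so $\|\boldsymbol h\|^2=O_P(q/N+Tq^{-2s})$. Division by $T$ gives the rate of Theorem 1.
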